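# Near-Optimal Sample Complexity Bounds for Subgame-Perfect Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of a discounted Markov decision process (MDP) is well understood, with or without a constraint at the initial state. Far less is known when constraints must hold *after every history*, as they must in a subgame-perfect equilibrium. We determine the sample complexity of this problem, up to logarithmic factors, given a generative model.

For a general-sum stochastic game with $S$ states, $A$ joint actions and public randomization, our algorithm uses $\tilde O\big(\frac{SA}{(1-\gamma)^3\epsilon^2}\big)$ samples, for any $\epsilon\in(0,\frac1{1-\gamma}]$. It approximates *every* subgame-perfect equilibrium payoff by an explicit finite-memory $\epsilon$-subgame-perfect equilibrium. The result also covers correlated equilibria, Stackelberg commitment, and MDPs with a fixed number of constraints on all continuation values.

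For these MDPs we also study exact constraint satisfaction, under a Slater constant $\zeta$. With one constraint the minimax rate is $\tilde\Theta\big(\frac{SA}{(1-\gamma)^5\zeta^2\epsilon^2}\big)$. With two constraints, $\Omega(4^S)$ samples are needed even when $\gamma$, $\zeta$ and $\epsilon$ are absolute constants.

## 1 Introduction

Many sequential decision problems impose requirements at every point of an interaction. An agreement between firms lasts only if no firm ever gains by breaking it. A contract must keep its participants from leaving, and a safe controller must remain safe in whichever situation it reaches. The basic model is the subgame-perfect equilibrium of a discounted stochastic game. Such a game can have many equilibria with very different payoffs, and the best ones generally depend on the history.

When the transitions are known, the equilibrium payoffs form the largest fixed point of a set-valued operator [1]. Many algorithms approximate this set or its correlated analogue [2–6]. Related planning problems arise in MDPs with participation constraints [7], and in the subprocess-constrained MDPs of Gan and Mandal [8]. We take the transitions to be unknown and ask: *how many queries to a generative model are needed to learn the equilibrium payoffs, together with strategies that attain them?*

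Write $H=1/(1-\gamma)$. For MDPs the answer is $\tilde\Theta(SAH^3/\epsilon^2)$ [9–11]. Vaswani, Yang and Szepesvári [12] obtained the same rate under a constraint at the initial state, and later work treats several constraints or objectives [13, 14]. There are bounds for zero-sum games [15], and for finding *some* equilibrium of a general-sum game [16, 17]. The latter give no control over which equilibrium is found.

Work on learning an *optimal* equilibrium has focused on finite horizons. Bai et al. [18] let the leader move once, and their bound is quadratic in $S$. Zhong et al. [19] assume myopic followers. Gan et al. [20] allow a far-sighted follower and learn the model by reward-free exploration. For our problem, the only existing route we know is to estimate every transition row in $\ell_1$, which costs $\tilde O(S^2AH^4/\epsilon^2)$ samples.

The obstacle is that the equilibrium operator is not a contraction, and need not be continuous. A small error at one state can destroy an incentive there, then at the preceding state, and so on through the whole state space. Hence the problem cannot be truncated after $\tilde O(H)$ steps. Our contributions are as follows.

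**Model-based bisection algorithm.** In Section 3, we give an algorithm that solves logarithmically many empirical fixed-point problems, indexed by a net of Lagrange multipliers. Its analysis uses only the monotonicity of the equilibrium operator.

**Upper-bound under relaxed feasibility.** In Section 4, we prove that $\tilde O(SAH^3/\epsilon^2)$ samples suffice to learn the whole equilibrium payoff set, for every $\epsilon\in(0,H]$. After every history, on or off the path of play, no deviation of any length gains more than $\epsilon$ against the returned strategies.

**Upper-bound under strict feasibility.** In Section 5, we show that a single constraint on all continuation values can be met exactly with $\tilde O(SAH^5/(\zeta^2\epsilon^2))$ samples.

**Lower-bounds.** In Section 7, we show that both rates are optimal up to logarithmic factors. We also show that a second constraint makes strict feasibility exponentially hard in $S$.

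**Overview of techniques.** We build on the main idea of [12]: place the Lagrange multiplier on a net, prove concentration only for the scalarized problems on that net, and mix their solutions. Here the multiplier is redrawn in every round and serves as the memory of the strategy, in the spirit of recursive contracts [21].

The leave-one-out argument of [10–12] does not carry over. Each transition row now enters through one number per multiplier, and the solution can be discontinuous in these numbers. Our new ingredient is a bisection. An empirical fixed point lies between the true fixed points at two nearby levels of optimism. We can therefore halve a bracket around a true solution at the price of slightly more optimism, and repeat until the bracket closes.

Three other ingredients are borrowed. Describing payoff sets by half-spaces with fixed normals goes back to [2]. Monotone variance bonuses appear in [22]. Lemma 6 is a form of the total-variance argument of [9].

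## 2 Problem Formulation

A stochastic game has $m$ players, a set $\mathcal S$ of $S$ states, and a set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$ of $A$ joint actions. The rewards $r(s,a)\in[0,1]^m$ and the discount factor $\gamma\in[0,1)$ are known. The transition kernel $P$ is unknown, and a query $(s,a)$ returns an independent sample from $P_{s,a}=P(\cdot\mid s,a)$. We are also given a set $\mathcal I\subseteq[m]$ of *strategic* players, and thresholds $b(s)\in[-\infty,H]^m$. Players outside $\mathcal I$ always act as prescribed.

Each round proceeds as follows.

1. The state $s$ and a fresh uniform random signal are publicly observed.
2. A joint action $a\sim p$ is *prescribed*, and each player sees its own component.
3. The players choose a joint action $a'$ and receive $r(s,a')$.
4. The pair $(a,a')$ becomes public, and the next state is drawn from $P_{s,a'}$.

A *profile* $\pi$ maps each public history $h$, including the current signal, measurably to a law $p$. All definitions refer to one of two fixed modes. In the *mediated* mode, profiles are unrestricted. In the *independent* mode, $p$ must be a product law and $\pi$ must ignore past prescriptions. A prescription is then just the player's own private randomization.

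Let $V^\pi(h)\in[0,H]^m$ be the expected discounted reward from $h$ onward when everyone acts as prescribed. We write $V^\pi(s)$ for the value from an initial state $s$, before the first signal. Let $\bar V_i^\pi(h)$ be the supremum of player $i$'s value from $h$ over all its strategies, when the others act as prescribed. A profile is *$\epsilon$-feasible* if, at every history $h$ with current state $s$,

$$
\bar V_i^\pi(h)\le V_i^\pi(h)+\epsilon\quad(i\in\mathcal I),\qquad V_i^\pi(h)\ge b_i(s)-\epsilon\quad(i\in[m]).\tag{1}
$$

Define $W^*(s)=\{V^\pi(s):\pi\text{ is }0\text{-feasible from }s\}$. We assume that $W^*(s)\ne\emptyset$ for all $s$. This is automatic without thresholds, because stationary equilibria exist [23].

Suppose that there are no thresholds and all players are strategic. Then (1) defines $\epsilon$-subgame-perfect equilibria with public randomization in the independent mode, and their correlated version in the mediated mode. Removing a player from $\mathcal I$ makes that player a committed leader.

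**Relaxed feasibility.** For every $s$, we seek a set $\hat W(s)$ and profiles $\{\pi_w:w\in\hat W(s)\}$ such that

$$
\sup_{v\in W^*(s)}\operatorname{dist}_\infty\big(v,\hat W(s)\big)\le\frac\epsilon2,\qquad \|V^{\pi_w}(s)-w\|_\infty\le\frac\epsilon2,\qquad \pi_w\text{ is }\epsilon\text{-feasible}.\tag{2}
$$

Consider any objective that is 1-Lipschitz in $\ell_\infty$, such as the leader's payoff, the average payoff or the minimum payoff. By (2), maximizing it over $\hat W(s)$ gives an $\epsilon$-feasible profile that falls at most $\epsilon$ short of the best exact equilibrium.

**Strict feasibility.** Here we consider subprocess-constrained MDPs [8]. Player 1 controls all actions, $\mathcal I=\emptyset$, and only coordinates $2,\dots,m$ have thresholds. From a given state $s_0$, we seek a policy $\pi$ such that

$$
\pi\text{ is }0\text{-feasible},\qquad V_1^\pi(s_0)\ge\sup_{v\in W^*(s_0)}v_1-\epsilon.\tag{3}
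$$

In this case it is equivalent to use ordinary history-dependent policies, and to impose the thresholds only at reachable histories. Averaging out the signals preserves the thresholds, and after an unreachable history one can restart a feasible policy. The *Slater constant* $\zeta$ is the supremum of the $z\le H$ for which the thresholds $b+z$ can be met from every state.

## 3 Methodology

Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, we define a grid width $\tau$ and a net $\Lambda$ of multipliers:

$$
J=\Big\lceil\frac{50H^2}{\epsilon}\Big\rceil,\qquad\tau=\frac HJ\le\frac{\epsilon}{50H},\qquad\Lambda=\Big\{\lambda\in\big(\tfrac1{mJ}\mathbb Z\big)^m:\|\lambda\|_1\le1\Big\}.
$$

The remaining parameters are

$$
D=2JSA|\Lambda|,\quad K=\lfloor\log_2D\rfloor+1,\quad\kappa=\frac\tau{2K},\quad L=\ln\frac{(4K+m)D^2}{\delta},\quad N=\Big\lceil\frac{6HL}{\kappa^2}\Big\rceil.
$$

**Stage plans.** A *plan* at $s$ consists of a law $p$ on $\mathcal A$ and *targets* $y(a,a')\in[0,H]^m$. A target is the intended expected continuation value when $a$ is prescribed and $a'$ is played. In the independent mode, $p$ must be a product law and $y$ must depend only on $a'$. The plan *promises* the vector

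$$
w=\sum_ap(a)\big[r(s,a)+\gamma y(a,a)\big]\in[0,H]^m.\tag{4}
$$

The plan is *enforceable* if $w\ge b(s)$ and, for every $i\in\mathcal I$ and every map $\phi:\mathcal A_i\to\mathcal A_i$,

$$
w_i\ge\sum_ap(a)\big[r_i(s,a^\phi)+\gamma y_i(a,a^\phi)\big],\qquad\text{where }a^\phi=(\phi(a_i),a_{-i}).\tag{5}
$$

The enforceable plans form a compact set that does not depend on $P$.

**Tables.** A *table* is a map $G:\mathcal S\times\mathcal A\times\Lambda\to\tau\mathbb Z\cap[-H,H]$. Tables are ordered entrywise. A plan at $s$ is *allowed by $G$* if it is enforceable and $\lambda'\cdot y(a,a')\le G(s,a',\lambda')$ for all $a,a'$ and $\lambda'\in\Lambda$. The scalarized problem for a multiplier $\lambda$ is

$$
F_G(s,\lambda)=\max\{\lambda\cdot w:\ w\text{ is promised by a plan at }s\text{ allowed by }G\}.\tag{6}
$$

If no plan is allowed, we set $F_G(s,\lambda)=\min_{w\in[0,H]^m}\lambda\cdot w$. Thus $F_G$ is nondecreasing in $G$. For each $\lambda$, its values lie in a fixed interval of length at most $H$.

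**Optimistic operators.** For a distribution $q$ and a function $f$ on $\mathcal S$, write $qf=\sum_{s'}q(s')f(s')$. For an integer *level* $0\le n\le2K$ and a kernel $Q$, define

$$
M_n(q,f)=qf+n\kappa\Big(1+\frac{\operatorname{Var}_q(f)}H\Big),\qquad(T_n^QG)(s,a,\lambda)=\big\lceil M_n\big(Q_{s,a},F_G(\cdot,\lambda)\big)\big\rceil_\tau,
$$

where $\lceil\cdot\rceil_\tau$ rounds up to a multiple of $\tau$. The operator $T_n^Q$ is monotone (Appendix A). For a table $C$, let $\Gamma(Q,n,C)$ be the largest table $G$ with $G\le\min\{C,T_n^QG\}$. It is computed by iterating $G\leftarrow\min\{C,T_n^QG\}$ from $G=C$.

> **Algorithm 1 (model-based bisection).**
>
> 1. Set $G_-\equiv-H$, $G_+\equiv H$ and $n=0$.
> 2. Repeat $K$ times:
>    - Draw $N$ fresh samples from each $(s,a)$, and form the empirical kernel $\hat P$.
>    - Compute $G=\Gamma(\hat P,n+1,G_+)$.
>    - If $\|G-G_-\|_1\le\|G_+-G\|_1$, set $G_+\leftarrow G$. Otherwise set $G_-\leftarrow G$ and $n\leftarrow n+2$.
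> 3. For each $(s,\lambda)$, choose a plan $(p_{s,\lambda},y_{s,\lambda})$ attaining $F_{G_+}(s,\lambda)$. Call its promise $w(s,\lambda)$.
> 4. Draw $N$ fresh samples from each pair, and form the empirical kernel $\tilde P$.
> 5. For each triple $(s,a',y)$ with $y=y_{s,\lambda}(a,a')$ for some $\lambda$ and $a$, find a distribution $\nu_{s,a',y}$ on $\Lambda$ such that
> $$\big|\tilde{\mathbb E}\,\xi_i\big|\le4\tau\big(1+\tilde{\mathbb E}\,\xi_i^2/H\big)\quad\text{for all }i\in[m].\tag{7}$$
> Here $\xi=w(s',\lambda')-y$, where $\lambda'\sim\nu_{s,a',y}$ and $s'\sim\tilde P_{s,a'}$ are independent.
> 6. Return the sets $\hat W(s)=\operatorname{conv}\{w(s,\lambda):\lambda\in\Lambda\}$ and the profiles below.

Condition (7) is a system of linear inequalities in $\nu_{s,a',y}$. The algorithm reports failure if Step 3 or Step 5 has no solution.

To define $\pi_w$, write $w=\sum_\lambda\nu_0(\lambda)w(s,\lambda)$ and draw $\lambda_0\sim\nu_0$. In round $t$, prescribe $a_t\sim p_{s_t,\lambda_t}$. After $a_t'$ is played, draw $\lambda_{t+1}\sim\nu_{s_t,a'_t,y_t}$, where $y_t=y_{s_t,\lambda_t}(a_t,a_t')$. All multipliers are drawn using the public signals. In the independent mode, $y_t$ does not depend on $a_t$, so this profile ignores past prescriptions as required.

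The following theorem, proved in Appendix A, says that the bisection ends at a table that is self-consistent under the *true* kernel.

**Theorem 1 (Guarantee for the bisection).** *With probability at least $1-4KD^2e^{-L}$, the values of $G_+$ and $n$ after Step 2 satisfy*

$$
n\kappa\le\tau,\qquad G_+\le T_n^PG_+,\qquad G_+\ge G^*\ \text{ for every table }G^*\text{ with }G^*\le T_0^PG^*.
$$

For fixed $m$, the algorithm solves a number of instances of (6) that is polynomial in $S$, $A$, $H$ and $1/\epsilon$. In the mediated mode, each is a linear program in the variables $p(a)$ and $p(a)y(a,a')$, as in [20]. In the independent mode, (6) includes finding an optimal Nash equilibrium of a normal-form game, and we make no claim of computational efficiency.

## 4 Upper-bound under Relaxed Feasibility

**Theorem 2.** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. In either mode, Algorithm 1 achieves (2) with probability at least $1-\delta$. It uses*

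$$
O\left(\frac{SA}{(1-\gamma)^3\epsilon^2}\,K^3\Big(K+\log\frac1\delta\Big)\right)
$$

*samples, where $K=O\big(\log(SA)+m\log(2mH^2/\epsilon)\big)$.*

*Proof sketch.* Every continuation of a feasible profile is feasible. Hence the sets $W^*$ give rise to a table $G^*\le T_0^PG^*$. Theorem 1 gives $G_+\ge G^*$, so no equilibrium payoff is lost. The inequality $G_+\le T_n^PG_+$ shows that every target can be met, up to a variance term, by mixing multipliers (Lemma 5). These errors add up to $O(\tau H)$ along any course of play, including one chosen by a deviator (Lemma 6). The full proof is in Appendix B. ∎

If every player has at least two actions, then $m\le\log_2A$. The bound is then $\tilde O(SAH^3/\epsilon^2)$ for any number of players. This saves a factor $SH$ over estimating the rows in $\ell_1$, and equals the cost of solving one MDP with $A$ actions. For subprocess-constrained MDPs, the bound is $\tilde O(m^4SAH^3/\epsilon^2)$.

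## 5 Upper-bound under Strict Feasibility

We now take $m=2$, so that there is one constraint, whose threshold we denote by $b(s)$. As in [12], we raise the threshold to absorb the estimation error.

**Theorem 3.** *Suppose that $\zeta>0$ is known, and let $\epsilon\in(0,H]$ and $\Delta=\epsilon\zeta/(3H)$. Run Algorithm 1 with thresholds $b+\Delta$ and accuracy $\Delta$. Return $\pi_w$ for a point $w\in\hat W(s_0)$ that maximizes $w_1$. This achieves (3) with probability at least $1-\delta$, using*

$$
\tilde O\left(\frac{SA}{(1-\gamma)^5\zeta^2\epsilon^2}\right)\ \text{samples}.
$$

*Proof sketch.* Theorem 2 gives feasibility for the original thresholds. It remains to bound the cost of raising the threshold at infinitely many histories. We repair a feasible policy by switching, at a random time $\theta$, to the policy that maximizes the constraint value. A switch helps every earlier history at once. This allows $\mathbb E\gamma^\theta\le2\Delta/\zeta$, so the objective drops by at most $2H\Delta/\zeta$. The full proof is in Appendix C. ∎

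The same proof works with any known positive lower bound in place of $\zeta$. The rate equals that of [12] for a constraint at the initial state alone.

## 6 Bounding the concentration terms

We need three lemmas, proved in Appendix D. The first shows that one level of optimism absorbs the sampling error, in either direction. We apply it only to functions determined by $P$ and by earlier batches.

**Lemma 4.** *Fix a distribution $q$ and a function $f$ with values in an interval of length $H$. Let $\hat q$ be the empirical law of $N$ samples from $q$. With probability at least $1-4e^{-L}$,*

$$
M_n(q,f)\le M_{n+1}(\hat q,f)\le M_{n+2}(q,f)\qquad\text{for all }0\le n\le2K-2.
$$

The second passes from the scalarized values to each player's own value.

**Lemma 5.** *Condition on an outcome of Steps 1–3 in which $n\kappa\le\tau$, $G_+\le T_n^PG_+$, and $G_+$ allows a plan at every state. With probability at least $1-mD^2e^{-L}$, every system (7) has a solution, and every solution satisfies*

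$$
|\mathbb E\,\xi_i|\le5\tau\big(1+\mathbb E\,\xi_i^2/H\big)\quad\text{for all }i\in[m],\tag{8}
$$

*where $s'$ is now drawn from $P_{s,a'}$.*

The third adds up the errors over time.

**Lemma 6.** *Let $\mathcal F_0\subseteq\mathcal F_0'\subseteq\mathcal F_1\subseteq\mathcal F_1'\subseteq\cdots$ be $\sigma$-fields. Let $X_t\in[0,H]$ be $\mathcal F_t$-measurable, and let $R_t\in[0,1]$ and $Y_t\in[0,H]$ be $\mathcal F_t'$-measurable. Suppose that, for some $\beta\in[0,1/4]$ and all $t$,*

$$
\big|\mathbb E[X_{t+1}-Y_t\mid\mathcal F_t']\big|\le\beta\big(1+\mathbb E[(X_{t+1}-Y_t)^2\mid\mathcal F_t']/H\big).
$$

*Put $V=\mathbb E[\sum_t\gamma^tR_t\mid\mathcal F_0]$.*

*(a) If $X_t\le\mathbb E[R_t+\gamma Y_t\mid\mathcal F_t]$ for all $t$, then $V\ge X_0-4\beta H$.*

*(b) If $X_t\ge\mathbb E[R_t+\gamma Y_t\mid\mathcal F_t]$ for all $t$, then $V\le X_0+4\beta H$.*

## 7 Lower-bounds

Call an algorithm *sound* for an objective if it achieves the objective with probability at least $1-\delta$ on every instance with the stated parameters. It may choose its queries adaptively. The bounds below concern the expected number of queries on some instance, and are proved in Appendix E.

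**Theorem 7.** *Let $d\ge1$, $S=2^{d+1}+2$, $A\ge2$, $H\ge\max\{10,2d+4\}$, $\epsilon\le H/80$ and $\delta\le1/4$.*

*(a) An algorithm that is sound for (2) needs $\Omega\big(SAH^3\epsilon^{-2}\log\frac1\delta\big)$ queries. This holds without thresholds, for any division of the joint actions among the players.*

*(b) Let $0<\zeta\le H/8$. An algorithm that is sound for (3) with one constraint needs $\Omega\big(SAH^5\zeta^{-2}\epsilon^{-2}\log\frac1\delta\big)$ queries.*

Theorem 7 adapts the constructions of [9] and [12] to our model. It shows that Theorems 2 and 3 are tight up to logarithmic factors.

The hard instance of [12] turns a small error in a constraint value into a larger error in the objective. When two constraints are imposed after every history, they can amplify each other's errors in turn.

**Theorem 8.** *Let $S\ge6$, $A=2$, $\gamma=1/2$, $\zeta=1/9$, $\epsilon=1/2$ and $\delta\le1/4$. An algorithm that is sound for (3) with two constraints needs $\Omega\big(4^S\log\frac1\delta\big)$ queries.*

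On the same instances, Theorem 2 achieves relaxed feasibility with $\tilde O(S)$ samples. With constraints at the initial state only, strict feasibility has polynomial sample complexity for any number of constraints [13].

## 8 Discussion

Learning all subgame-perfect equilibrium payoffs of a discounted stochastic game costs, up to logarithmic factors, as many samples as solving an MDP on the joint actions. Exact constraints on all continuation values behave differently. One constraint costs no more than in an ordinary constrained MDP, while two can cost exponentially many samples.

Our profiles use public randomization, and we do not know whether the same rate is attainable without it. We have not optimized the logarithmic factors, or the factor $m^4$ for subprocess-constrained MDPs. Theorem 1 uses only that $F_G$ is monotone and bounded, so it may be useful for other fixed-point problems that lack a contraction.

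# Supplementary material

Appendix A analyzes the bisection. Appendices B and C prove the upper bounds. Appendix D proves the lemmas of Section 6, and Appendix E proves the lower bounds.

## A Proofs for the bisection algorithm

**Monotonicity.** Let $f$ take values in an interval of length $H$. Since $n\kappa\le\tau\le1/50$,

$$
\frac{\partial M_n(q,f)}{\partial f(s')}=q(s')\Big(1+\frac{2n\kappa\,(f(s')-qf)}{H}\Big)\ge0.
$$

The map $G\mapsto F_G$ and the rounding are also monotone. Hence $T_n^Q$ is monotone.

It follows that the iterates $G^0=C$, $G^{j+1}=\min\{C,T_n^QG^j\}$ form a decreasing sequence of tables. The sum of the entries has range $\tau D$, and drops by at least $\tau$ whenever the table changes. So the sequence is constant after at most $D$ steps. By induction, any table $G\le\min\{C,T_n^QG\}$ lies below every iterate. The limit is therefore $\Gamma(Q,n,C)$.

**Proof of Theorem 1.** The level increases by at most 2 in each of the $K$ repetitions. Hence $n\le2K$, and $n\kappa\le\tau$.

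*Step 1: the empirical fixed point lies between two true ones.* Fix one repetition and condition on the earlier batches. This fixes $n\le2K-2$ and $G_+$. Let $\underline G=\Gamma(P,n,G_+)$, and let $G^0,G^1,\dots$ be the iterates that compute $\overline G=\Gamma(P,n+2,G_+)$.

These are at most $D+2$ tables, and none depends on the current batch. Apply Lemma 4 with $q=P_{s,a}$ and $f=F_{G'}(\cdot,\lambda)$, for each such table $G'$ and each $(s,a,\lambda)$. There are at most $(D+2)SA|\Lambda|\le D^2$ applications. Thus, with probability at least $1-4D^2e^{-L}$,

$$
T_n^P\underline G\le T_{n+1}^{\hat P}\underline G\qquad\text{and}\qquad T_{n+1}^{\hat P}G^j\le T_{n+2}^PG^j\quad\text{for all }j.
$$

Let $G=\Gamma(\hat P,n+1,G_+)$ be the table that the algorithm computes, and let $\hat G^j$ be its iterates. The first inequality gives $\underline G\le\min\{G_+,T^{\hat P}_{n+1}\underline G\}$, so $\underline G\le G$.

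For the other direction, $\hat G^0=G^0=G_+$. If $\hat G^j\le G^j$, then

$$
\hat G^{j+1}\le\min\{G_+,T_{n+1}^{\hat P}G^j\}\le\min\{G_+,T_{n+2}^PG^j\}=G^{j+1}.
$$

We conclude that

$$
\Gamma(P,n,G_+)\le G\le\Gamma(P,n+2,G_+).\tag{9}
$$

By a union bound, (9) holds in all $K$ repetitions with probability at least $1-4KD^2e^{-L}$. Assume this from now on.

*Step 2: an invariant.* Fix a table $G^*\le T_0^PG^*$. We claim that the following holds initially and after every repetition:

$$
\max\{G_-,G^*\}\le\Gamma(P,n,G_+).\tag{10}
$$

It holds initially by the definition of $\Gamma$. Suppose that it holds before a repetition.

- If the algorithm sets $G_+\leftarrow G$, then (9) gives $\underline G\le\min\{G,T_n^P\underline G\}$. Hence $\Gamma(P,n,G)\ge\underline G\ge\max\{G_-,G^*\}$.
- If it sets $G_-\leftarrow G$ and raises the level, then (9) gives $\Gamma(P,n+2,G_+)\ge G\ge\underline G\ge G^*$.

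In both cases (10) is preserved.

*Step 3: the bracket closes.* By (9) and (10), $G_-\le G\le G_+$ in every repetition. Therefore

$$
\|G-G_-\|_1+\|G_+-G\|_1=\|G_+-G_-\|_1,
$$

and the algorithm keeps the smaller part. The final width is at most $\tau D2^{-K}<\tau$. All entries are multiples of $\tau$, so $G_-=G_+$. Now (10) forces $G_+=\Gamma(P,n,G_+)$. This gives both $G_+\le T_n^PG_+$ and $G_+\ge G^*$. ∎

## B Proof of Theorem 2

We use the following property of the net. If $\|\mu\|_1\le1$, then rounding each coordinate of $\mu$ toward zero gives a vector $\lambda\in\Lambda$ with

$$
|\lambda_i|\le|\mu_i|\ \text{ for all }i,\qquad|(\mu-\lambda)\cdot x|\le H/J=\tau\ \text{ whenever }\|x\|_\infty\le H.\tag{11}
$$

*Step 1: no equilibrium payoff is lost.* Define

$$
f^*(s,\lambda)=\sup_{v\in W^*(s)}\lambda\cdot v,\qquad G^*(s,a,\lambda)=\lceil P_{s,a}f^*(\cdot,\lambda)\rceil_\tau.
$$

Since $H$ is a multiple of $\tau$, $G^*$ is a table.

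Take a $0$-feasible profile from $s$ and fix its first signal. Let $p$ be its first law. Its continuation after $(a,a',s')$ is $0$-feasible, and so has a value $v_{a,a',s'}\in W^*(s')$. Set

$$
y(a,a')=\sum_{s'}P_{s,a'}(s')\,v_{a,a',s'}.
$$

Then $(p,y)$ is a plan in the given mode, and it promises the value of the profile given the signal. It is enforceable, because (1) includes the thresholds and all one-round deviations. It is allowed by $G^*$, because $\lambda\cdot y(a,a')\le P_{s,a'}f^*(\cdot,\lambda)$ for all $\lambda\in\Lambda$.

Averaging over the signal and taking the supremum over profiles gives $f^*\le F_{G^*}$. Hence $G^*\le T_0^PG^*$.

On the event of Theorem 1, we get $G_+\ge G^*$. So $G_+$ allows a plan at every state, and

$$
\lambda\cdot w(s,\lambda)=F_{G_+}(s,\lambda)\ge f^*(s,\lambda).
$$

Let $v\in W^*(s)$ and $\|\mu\|_1\le1$. With $\lambda$ as in (11), we have $\mu\cdot(v-w(s,\lambda))\le\tau$. By the duality of $\ell_1$ and $\ell_\infty$,

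$$
\operatorname{dist}_\infty(v,\hat W(s))=\max_{\|\mu\|_1\le1}\ \min_{w\in\hat W(s)}\mu\cdot(v-w)\le\tau\le\epsilon/2.
$$

*Step 2: promises are kept after every history.* The hypotheses of Lemma 5 hold on the event of Theorem 1. Both conclusions therefore hold with probability at least $1-(4K+m)D^2e^{-L}=1-\delta$.

Fix a returned profile $\pi$, a player $i$, and any history $h$ with current state $s$ and multiplier $\lambda$. Restart the clock at $h$. Let player $i$ use any strategy while the others act as prescribed.

Let $\mathcal F_t$ be generated by the public history up to the signal of round $t$. Let $\mathcal F_t'$ also include $(a_t,a_t')$. Put

$$
X_t=w_i(s_t,\lambda_t),\qquad R_t=r_i(s_t,a_t'),\qquad Y_t=\big(y_{s_t,\lambda_t}(a_t,a'_t)\big)_i.
$$

Given $\mathcal F_t'$, the next state and the next multiplier are independent, with the laws used in (8). So the hypothesis of Lemma 6 holds with $\beta=5\tau$. Note that $4\beta H=20\tau H\le0.4\epsilon$.

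If player $i$ acts as prescribed, then (4) gives $X_t=\mathbb E[R_t+\gamma Y_t\mid\mathcal F_t]$. Both parts of Lemma 6 apply, and

$$
|V_i^\pi(h)-w_i(s,\lambda)|\le0.4\epsilon.\tag{12}
$$

Now let $i\in\mathcal I$ use an arbitrary strategy. Given $\mathcal F_t$, its behavior in round $t$ is a mixture of maps $\phi:\mathcal A_i\to\mathcal A_i$. So (5) gives $X_t\ge\mathbb E[R_t+\gamma Y_t\mid\mathcal F_t]$. By Lemma 6(b) and (12),

$$
\bar V_i^\pi(h)\le w_i(s,\lambda)+0.4\epsilon\le V_i^\pi(h)+0.8\epsilon.
$$

Since $w(s,\lambda)\ge b(s)$, inequality (12) also gives the threshold condition in (1). Averaging (12) over $\lambda_0\sim\nu_0$ gives $\|V^{\pi_w}(s)-w\|_\infty\le\epsilon/2$. This proves (2).

*Step 3: sample count.* The algorithm draws $(K+1)SAN$ samples. Since $1/\tau\le51H/\epsilon$, we have $N=O(K^2LH^3/\epsilon^2)$. The inequality $|\Lambda|\le(2mJ+1)^m$ gives the stated bound on $K$. Finally, $|\Lambda|\ge2^m$ gives $m\le K$, so $L=O(K+\log\frac1\delta)$. ∎

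## C Proof of Theorem 3

Let $\mathrm{OPT}(b)$ be the supremum of $V_1^\pi(s_0)$ over policies that are feasible for the thresholds $b$.

**Lemma 9 (Sensitivity).** *With one constraint and $0<\Delta\le\zeta/2$, we have $\mathrm{OPT}(b+\Delta)\ge\mathrm{OPT}(b)-2H\Delta/\zeta$.*

*Proof.* Let $U$ be the optimal value function for the reward $r_2$, attained by a stationary policy $\bar\pi$. By the definition of $\zeta$, $U\ge b+\zeta$.

Let $\pi$ be feasible for $b$. For a reachable history $h$ with current state $s$, write $v(h)=V_2^\pi(h)\ge b(s)$, and let $h'$ denote the next history. Consider the equation

$$
z(h)=\max\{b(s)+\Delta,\ q(h)\},\qquad\text{where }q(h)=\mathbb E_\pi[r_2+\gamma z(h')\mid h].
$$

The right side is a monotone contraction in $z$. It maps the set of functions between $v$ and $v+\Delta$ into itself. So the unique bounded solution satisfies $v\le q\le z\le v+\Delta$.

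Define

$$
\alpha(h)=\frac{b(s)+\Delta-q(h)}{U(s)-q(h)}\in(0,1)\quad\text{if }q(h)<b(s)+\Delta,
$$

and $\alpha(h)=0$ otherwise. Let $\pi'$ follow $\pi$, except that at each history $h$ it first switches permanently to $\bar\pi$ with probability $\alpha(h)$, using a private coin.

Given that no switch occurred before $h$, the constraint value $z'(h)$ of $\pi'$ solves

$$
z'(h)=\alpha(h)U(s)+(1-\alpha(h))\,\mathbb E_\pi[r_2+\gamma z'(h')\mid h].
$$

This equation has a unique bounded solution, and $z$ solves it. Hence $z'=z\ge b+\Delta$. After a switch, the constraint value is $U\ge b+\Delta$. The value given any observed history is an average of these two cases, so $\pi'$ is feasible for $b+\Delta$.

Let $\theta$ be the switching time, with $\gamma^\infty=0$. At a switch we have $v\le q<b+\Delta$, so $U-v\ge\zeta-\Delta\ge\zeta/2$. The two policies agree until time $\theta$. Therefore

$$
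\Delta\ge z(s_0)-v(s_0)=\mathbb E\big[\gamma^\theta(U(s_\theta)-v(h_\theta))\big]\ge\frac\zeta2\,\mathbb E\gamma^\theta.
$$

Finally, $V_1^\pi(s_0)-V_1^{\pi'}(s_0)\le H\,\mathbb E\gamma^\theta\le2H\Delta/\zeta$. ∎

In Theorem 3 we have $\Delta\le\zeta/3$. So the thresholds $b+\Delta$ can be met from every state, and Theorem 2 applies. The returned policy violates these thresholds by at most $\Delta$, and is therefore feasible for $b$. By Lemma 9 and $\zeta\le H$, its objective value is at least

$$
\mathrm{OPT}(b+\Delta)-\Delta\ge\mathrm{OPT}(b)-3H\Delta/\zeta=\mathrm{OPT}(b)-\epsilon.
$$

The number of samples is $\tilde O(SAH^3/\Delta^2)=\tilde O(SAH^5/(\zeta^2\epsilon^2))$. ∎

## D Concentration proofs

Put $\rho=\sqrt{L/N}$, so that $6H\rho^2\le\kappa^2$. We use two standard bounds for $N$ i.i.d. variables with variance $\sigma^2$. Each holds with probability at least $1-2e^{-L}$.

- **Bernstein's inequality.** If the variables lie in an interval of length $B$, then their empirical mean is within $\sqrt2\sigma\rho+B\rho^2$ of their mean.
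- **Maurer and Pontil [24, Theorem 10].** If the variables lie in an interval of length $B$, and $V_N$ is their unbiased sample variance, then $|\sqrt{V_N}-\sigma|\le B\sqrt{2L/(N-1)}$.

**Proof of Lemma 4.** Let $\sigma^2=\operatorname{Var}_q(f)$ and $\hat\sigma^2=\operatorname{Var}_{\hat q}(f)=(1-1/N)V_N$. Put $\sigma_0=\min\{\sigma,\hat\sigma\}$. Since $\sigma\le H/2$, the second bound gives

$$
|\hat\sigma-\sigma|\le\sqrt2H\rho+\sigma/N\le2H\rho.
$$

Together with Bernstein's inequality, this yields

$$
|\hat qf-qf|\le\sqrt2\sigma_0\rho+4H\rho^2,\qquad|\hat\sigma^2-\sigma^2|/H\le4\sigma_0\rho+4H\rho^2.
$$

For every level $j\le2K$ we have $j\kappa\le1/50$. Hence

$$
|M_j(\hat q,f)-M_j(q,f)|\le2\sigma_0\rho+5H\rho^2\le\frac{\kappa\sigma_0^2}H+\frac{H\rho^2}\kappa+5H\rho^2\le\kappa\Big(1+\frac{\sigma_0^2}H\Big).
$$

Raising the level by one increases either $M_j(q,f)$ or $M_j(\hat q,f)$ by at least this amount. The choice $j=n$ gives the first inequality of the lemma, and $j=n+1$ gives the second. ∎

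**Proof of Lemma 5.** Fix a triple $(s,a',y)$. Write $q=P_{s,a'}$, $\tilde q=\tilde P_{s,a'}$ and $\xi^\lambda(s')=w(s',\lambda)-y$. Define

$$
\psi_k(x)=x+k\tau(1+x^2/H).
$$

Condition (7) says that $\sum_\lambda\nu(\lambda)\,\tilde q\,\psi_4(\pm\xi_i^\lambda)\ge0$ for all $i$ and both signs. Condition (8) says the same with $q$ and $\psi_5$.

*Step 1: a good mixture exists under the true kernel.* Consider the matrix game with rows $\lambda\in\Lambda$, columns $(i,\pm)$ and payoff $q\,\psi_3(\pm\xi_i^\lambda)$ to the row player. Let $\alpha$ be a distribution over the columns. Set $\mu_i=\alpha_{i,+}-\alpha_{i,-}$, and round $\mu$ to $\lambda$ as in (11).

Put $f=F_{G_+}(\cdot,\lambda)=\lambda\cdot w(\cdot,\lambda)$. By the Cauchy–Schwarz inequality and $\|\lambda\|_1\le1$,

$$
\sum_i(\alpha_{i,+}+\alpha_{i,-})(\xi_i^\lambda)^2\ge\sum_i|\lambda_i|(\xi_i^\lambda)^2\ge(f-\lambda\cdot y)^2.
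$$

The expectation of the right side under $q$ is at least $\operatorname{Var}_q(f)$. By (11), $\mu\cdot\xi^\lambda\ge f-\lambda\cdot y-\tau$. Using $n\kappa\le\tau$, the payoff of row $\lambda$ against $\alpha$ is therefore at least

$$
qf-\lambda\cdot y+2\tau+\frac{3\tau\operatorname{Var}_q(f)}H\ \ge\ M_n(q,f)+\tau-\lambda\cdot y\ \ge\ (T_n^PG_+)(s,a',\lambda)-\lambda\cdot y.
$$

The last expression is nonnegative, because $T_n^PG_+\ge G_+$ and $y$ is a target of a plan allowed by $G_+$. By the minimax theorem, some distribution $\nu$ satisfies

$$
\sum_\lambda\nu(\lambda)\,q\,\psi_3(\pm\xi_i^\lambda)\ge0\quad\text{for all }i\text{ and both signs}.\tag{13}
$$

*Step 2: comparison with the last batch.* Fix $x=\pm\xi_i^\lambda$, a function that does not depend on $\tilde q$. The function $g=x+4\tau x^2/H$ satisfies $|g|\le2|x|\le2H$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,

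$$
|\tilde qg-qg|\le\rho\sqrt{8\,q(x^2)}+4H\rho^2\le\frac{\tau\,q(x^2)}H+\frac{2H\rho^2}\tau+4H\rho^2\le\tau\Big(1+\frac{q(x^2)}H\Big).
$$

Equivalently,

$$
q\,\psi_3(x)\le\tilde q\,\psi_4(x)\le q\,\psi_5(x).
$$

Over all triples, there are at most $2mSA^2|\Lambda|^2\le mD^2/2$ such functions. So these inequalities hold for all of them with probability at least $1-mD^2e^{-L}$. The left inequality and (13) show that (7) has a solution. The right inequality shows that every solution satisfies (8). ∎

**Proof of Lemma 6.** For part (a), let $g(x)=x+2\beta x^2/H$. On $[0,H]$ this function is convex, and $1\le g'\le2$. With $\xi=X_{t+1}-Y_t$, the hypothesis gives

$$
\mathbb E[g(X_{t+1})\mid\mathcal F_t']-g(Y_t)=g'(Y_t)\,\mathbb E[\xi\mid\mathcal F_t']+\frac{2\beta}H\,\mathbb E[\xi^2\mid\mathcal F_t']\ge-2\beta.
$$

By convexity,

$$
g(R_t+\gamma Y_t)\le(1-\gamma)g(HR_t)+\gamma g(Y_t)\le R_t+2\beta+\gamma g(Y_t).
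$$

Since $g$ is increasing, Jensen's inequality now gives

$$
g(X_t)\le\mathbb E[g(R_t+\gamma Y_t)\mid\mathcal F_t]\le\mathbb E[R_t+\gamma g(X_{t+1})\mid\mathcal F_t]+4\beta.
$$

We iterate this inequality and use that $g$ is bounded. The result is $X_0\le g(X_0)\le V+4\beta H$.

For part (b), apply part (a) to $H-X_t$, $1-R_t$ and $H-Y_t$, using $1+\gamma H=H$. ∎

## E Lower Bounds

We use the change-of-measure inequality of [25, Lemma 1] in the following form. Let $\mathcal M_0$ and $\mathcal M_1$ be two instances that differ only in their kernels $P^0$ and $P^1$. Suppose that an event determined by the algorithm's output has probability at least $1-\delta$ under $\mathcal M_0$, and at most $\delta$ under $\mathcal M_1$. Then the query counts $N_{s,a}$ satisfy

$$
\sum_{s,a}\mathbb E_{\mathcal M_0}[N_{s,a}]\ \mathrm{KL}(P^0_{s,a}\,\|\,P^1_{s,a})\ge\ln\frac1{2.4\delta}.\tag{14}
$$

We also use the bound $\mathrm{KL}(p\,\|\,q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws.

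### E.1 Proof of Theorem 7

**Hard instance.** From $s_0$, the joint action leads either to an absorbing state $z$ or to the root of a complete binary tree of depth $d$. At each inner node, the joint action selects a child. All these moves are deterministic and have zero reward.

At a leaf $\ell$, every coordinate of the reward equals 1. Action $a$ stays at $\ell$ with probability $q_{\ell,a}$, and otherwise leads to an absorbing state with zero reward. In $\mathcal M_0$, every $q_{\ell,a}$ equals $\gamma$. The instance $\mathcal M_{\ell,a}$ raises the single entry $q_{\ell,a}$ to $\gamma+\alpha$, where $\alpha\le1/(2H)$.

The assumption on $H$ gives $\gamma\ge0.9$ and $\gamma^{d+2}\ge1/2$. In $\mathcal M_0$, entering the tree from $s_0$ is worth

$$
v=\frac{\gamma^{d+1}}{1-\gamma^2}\in[H/4,\ 0.53H].
$$

In $\mathcal M_{\ell,a}$, entering the tree and then acting optimally is worth $v+\Delta$, where

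$$
\Delta=\frac{\gamma^{d+1}}{1-\gamma^2-\gamma\alpha}-\frac{\gamma^{d+1}}{1-\gamma^2}\ge\frac{\alpha H^2}8.
$$

By continuity, any $\Delta\in(0,H/16]$ is realized by some $\alpha\le8\Delta/H^2$. The divergence at $(\ell,a)$ is then at most $3H\alpha^2\le192\Delta^2/H^3$. By choosing the reward at $z$, we can give the move to $z$ any value in $[0,0.9H]^m$.

Let $x$ be the probability that the returned profile enters the tree. We will show that success forces $x\le1/2$ in $\mathcal M_0$, and $x>1/2$ in every $\mathcal M_{\ell,a}$. Applying (14) to each of the $2^dA$ pairs $(\ell,a)$ and summing then gives

$$
\mathbb E_{\mathcal M_0}\Big[\sum_{s,a}N_{s,a}\Big]\ge\frac{2^dAH^3}{192\Delta^2}\ln\frac1{2.4\delta}.\tag{15}
$$

**Part (a).** Give all players the same reward. Set $\Delta=5\epsilon$, and let the move to $z$ be worth $v+\Delta/2$. An optimal deterministic stationary joint policy is subgame-perfect. Hence (2) yields an $\epsilon$-optimal profile from $s_0$. Such a profile has $x\le0.4$ in $\mathcal M_0$, and $x\ge0.6$ in $\mathcal M_{\ell,a}$. Now (15) proves the claim.

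**Part (b).** Set $\Delta=20\zeta\epsilon/H\le\zeta/4$, and let the move to $z$ be worth $(0,\,v+2\zeta)$. The only finite threshold is $b_2(s_0)=v+\zeta$. All instances then have Slater constant $\zeta$.

In $\mathcal M_0$, feasibility forces $x\le1/2$. In $\mathcal M_{\ell,a}$, it is feasible to enter the tree with probability

$$
\frac{\zeta}{2\zeta-\Delta}\ge\frac12+\frac\Delta{4\zeta}.
$$

So any policy with $x\le1/2$ loses at least $v\Delta/(4\zeta)\ge5\epsilon/4$ there. Now (15) proves the claim. ∎

### E.2 Proof of Theorem 8

**Hard instance.** Let $k=S-5$. The states are $s_0,\dots,s_k$ and four absorbing states. Coordinate 1 is the objective. Put $i_j=2$ for even $j$ and $i_j=3$ for odd $j$. For $j<k$, coordinate $i_j$ has threshold 1 at $s_j$. There are no other thresholds.

At $s_j$ with $j<k$, there are two actions.

- *Continue* gives the reward $(1,\frac12,\frac12)$ and moves to $s_{j+1}$.
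- *Exit* moves to an absorbing state. In this round and all later rounds, it gives reward $5/9$ in coordinate $i_j$ and 0 in the other coordinates.

At $s_k$, both actions give the reward $(1,\frac12,\frac12)$ and lead to an absorbing state. That state has reward $(1,1,1)$ with probability $q$, and reward $(1,0,0)$ otherwise. We set $q=\frac12$ in $\mathcal M_0$ and $q=\frac12-\Delta$ in $\mathcal M_1$, where $\Delta=2^{-k-1}$.

Always exiting exceeds every threshold by $1/9$, and no policy has a larger margin at $s_{k-1}$. So $\zeta=1/9$ in both instances. Let $x_j$ be the probability that a given policy exits at $s_j$, given that it arrives there.

**Success in $\mathcal M_0$ forces $x_0\le1/4$.** Always continuing is feasible and has objective value 2. Every policy has objective value at most $2(1-x_0)$. Since $\epsilon=1/2$, success requires $x_0\le1/4$.

**Feasibility in $\mathcal M_1$ forces $x_0\ge1/2$.** Write the value at $s_j$ as $1+e_j$ in coordinate $i_j$, and as $1+f_j$ in the other constraint coordinate. Then $e_k=f_k=-\Delta$, and for $j<k$,

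$$
e_j=\frac{x_j}9+\frac{1-x_j}2f_{j+1},\qquad f_j=-x_j+\frac{1-x_j}2e_{j+1}.
$$

Backward induction gives $e_j+f_j\le-8x_j/9$ for all $j<k$. If $s_j$ is reachable, feasibility requires $e_j\ge0$, and hence $f_j\le-8x_j/9$. With the convention $x_k=\Delta$, this last inequality also holds for $j=k$.

Consequently, whenever $s_{j+1}$ is reachable,

$$
0\le9e_j\le x_j-4(1-x_j)x_{j+1},\qquad\text{so that}\qquad x_j\ge\min\{1/2,\ 2x_{j+1}\}.
$$

If $s_k$ is reachable, this gives $x_0\ge\min\{1/2,\,2^k\Delta\}=1/2$. Otherwise the last reachable $s_j$ has $x_j=1$, and the same recursion gives $x_0\ge1/2$.

**Wrapping up.** The event $\{x_0<1/2\}$ has probability at least $1-\delta$ in $\mathcal M_0$, and at most $\delta$ in $\mathcal M_1$. The two instances differ only at $s_k$, where the divergence is at most $16\Delta^2/3$. By (14), the expected number of queries is at least

$$
\frac34\,4^{S-5}\ln\frac1{2.4\delta}.\qquad∎
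$$
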